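\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Talagrand's positivity principle.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand's positivity principle, in the form given by Panchenko \cite{P07}, says that a Gaussian perturbation of fixed strength makes the overlap essentially nonnegative under any probability measure on a sphere of any dimension. We prove it by one shift of the Gaussian disorder, Jensen's inequality and the nonnegativity of a square. The proof uses two replicas and needs neither the Ghirlanda-Guerra identities nor any concentration estimate. It also gives an explicit strength of the perturbation and shows that its coefficients need not be randomized.
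\end{abstract}
\vspace{0.5cm}

\section{Introduction.}

Let $S$ be the unit sphere of $\Reals^N$ and let $\nu$ be any probability measure on $S.$ Following \cite{P07}, we perturb $\nu$ by the random function
\begin{equation}
g(z)=v\sum_{p\geq 1}2^{-p}x_p\,g_p(z),
\qquad
g_p(z)=\sum_{1\leq i_1,\ldots,i_p\leq N}g_{i_1,\ldots,i_p}z_{i_1}\cdots z_{i_p}.
\label{g}
\end{equation}
Here $v>0$ is a parameter, the $x_p$ are uniform on $[0,1],$ the $g_{i_1,\ldots,i_p}$ are standard Gaussian, and all these variables are independent. The perturbed measure is
$$
d\nu_g(z)=\frac{e^{g(z)}}{\int e^{g(y)}\,d\nu(y)}\,d\nu(z).
$$
Given $(x_p),$ each $g(z)$ is centered Gaussian with variance at most $v^2,$ so by Fubini's theorem the denominator is almost surely finite and positive. Brackets $\la\cdot\ra$ stand for the average over $z$ with law $\nu_g,$ or over independent $z^1,z^2$ with this law. We write $\e_g$ for the expectation in the Gaussian variables with $(x_p)$ fixed, and $\e$ for the full expectation. Our purpose is to give a short proof of the main theorem of \cite{P07}.

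\begin{theorem}\label{Th1}{\rm (Talagrand's positivity principle)}
For every $\eps>0$ there is $v\geq 1,$ depending on $\eps$ only, such that for all $N$ and all $\nu,$
\begin{equation}
\e\,\nu_g^{\otimes 2}\bigl\{z^1\cdot z^2\leq-\eps\bigr\}\leq\eps.
\label{pos}
\end{equation}
\end{theorem}

Talagrand discovered this principle in the Sherrington-Kirkpatrick model (Section 6.6 in \cite{SG}), and positivity of the overlap is what allowed him to extend Guerra's bound to odd $p$-spin interactions \cite{T03}. Panchenko \cite{P07} showed that the argument works for an arbitrary $\nu,$ with $v$ independent of $N.$

The earlier proofs that we know of have two stages. The first establishes the Ghirlanda-Guerra identities \cite{GG}. It combines Gaussian concentration of the free energy, a bound on thermal fluctuations, a comparison of the derivatives of two convex functions, and averaging over $(x_p).$ The second stage deduces positivity from the identities by an induction on the number of replicas. This stage has since become very short, thanks to an argument of Talagrand reported in Section 1 of \cite{P11}; see also Theorem 7 in \cite{P14}. That argument still takes the identities as its input, so a complete proof of Theorem \ref{Th1} along these lines contains the whole first stage. We replace both stages by a direct proof of the following moment bound.

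\begin{theorem}\label{Th2}
Let $d\geq 1$ be an integer. If $(x_p)$ is fixed and $vx_p\geq 3^d$ for all $p\leq d,$ then for all $N$ and all $\nu,$
\begin{equation}
\e_g\bigl\la(1-z^1\cdot z^2)^d\bigr\ra\leq 4+\log d.
\label{moment}
\end{equation}
\end{theorem}

An overlap below $-\eps$ makes $(1-z^1\cdot z^2)^d$ exponentially large in $d,$ so Theorem \ref{Th1} will follow by Markov's inequality.

\medskip
{\it General remarks.}
(i) The proof gives the explicit estimate (\ref{final}) below. For $0<\eps<1$ one can take $d$ of order $\eps^{-1}\log(2/\eps)$ there, so (\ref{pos}) holds for all $v\geq(2/\eps)^{L/\eps},$ where $L$ is an absolute constant.

(ii) Theorem \ref{Th2} involves no averaging over $(x_p).$ In particular, Theorem \ref{Th1} remains true if all $x_p$ are set equal to $1.$

(iii) Only the terms $p\leq d$ of (\ref{g}) are used, but $d$ grows as $\eps$ decreases. We do not settle the question, raised in \cite{P07}, of whether the term $p=1$ alone is enough.

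\medskip
{\it Sketch of the proof of positivity principle.}
For a polynomial $\varphi$ and a probability measure $G$ on $S,$ let
\begin{equation}
I_\varphi(G)=\int\frac{dG(z)}{\int e^{-\varphi(z\cdot y)}\,dG(y)}.
\label{I}
\end{equation}
For fixed $z,$ subtracting $\varphi(z\cdot y)$ from $g(y)$ amounts, up to an additive constant, to shifting the Gaussian variables by a vector of length of order $1/v.$ Together with Jensen's inequality, this bounds $\e_g\la\varphi(z^1\cdot z^2)\ra$ by $\log\e_g I_\varphi(\nu_g)$ plus an error of order $1/v^2$ (Lemma \ref{L1}). For $\varphi(s)=(1-s)^d,$ the quantity $I_\varphi(G)$ is at most a constant times $d,$ whatever $G$ is (Lemma \ref{L2}).

Both steps have antecedents. For a random measure $G$ that satisfies the Ghirlanda-Guerra identities exactly, the equality $\e\la\varphi(z^1\cdot z^2)\ra=\log\e I_\varphi(G)$ is the case $n=1$ of Panchenko's invariance property (Theorem 1 in \cite{P11}, Theorem 2 in \cite{P13}). That property was motivated by the stability under Gaussian changes of density studied in \cite{P12}. In \cite{P11} it is derived from the identities and, among other applications, used to recover positivity. The point of the present note is that one inequality in this equality is enough, and that this inequality follows at finite $v$ from the standard pairing of a Gaussian change of measure with Jensen's inequality. Lemma \ref{L2} rests, as Talagrand's proof does, on the fact that the mean overlap of a product measure is nonnegative. We apply this fact to a reweighted measure. The weights are modeled on the reciprocal degrees in the Caro-Wei bound for independent sets in graphs \cite{Caro, Wei}, and the use of a quadratic form is in the spirit of Motzkin and Straus \cite{MS}.

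\section{Proofs.}

Until the proof of Theorem \ref{Th1}, the sequence $(x_p)$ is fixed and we write $a_p=v2^{-p}x_p.$

\begin{lemma}\label{L1}
Let $\varphi(s)=\sum_{p=0}^d c_ps^p,$ suppose that $a_1,\ldots,a_d>0,$ and let $\sigma^2=\sum_{p=1}^d c_p^2/a_p^2.$ Then
\begin{equation}
\e_g\bigl\la\varphi(z^1\cdot z^2)\bigr\ra\leq\log\e_g I_\varphi(\nu_g)+\frac{\sigma^2}{2}.
\label{main}
\end{equation}
\end{lemma}
{\it Proof.}
We may assume that the sum in (\ref{g}) stops at $p=d.$ Indeed, we can condition on the remaining terms, absorb them into $\nu,$ and then average (\ref{main}) using the concavity of the logarithm. Collect the variables $g_{i_1,\ldots,i_p}$ with $p\leq d$ into one standard Gaussian vector $\xi,$ and define vectors of the same dimension by
$$
A(z)=\bigl(a_pz^{\otimes p}\bigr)_{1\leq p\leq d},
\qquad
u(z)=\bigl(c_pa_p^{-1}z^{\otimes p}\bigr)_{1\leq p\leq d}.
$$
Since $z^{\otimes p}\cdot y^{\otimes p}=(z\cdot y)^p,$ for $z,y\in S$ we have
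$$
g(z)=\xi\cdot A(z),\qquad u(z)\cdot A(y)=\varphi(z\cdot y)-c_0,\qquad |u(z)|=\sigma.
$$
Therefore the density $\rho_z(\xi)=e^{\xi\cdot A(z)}/\int e^{\xi\cdot A(y)}d\nu(y)$ of $\nu_g$ at the point $z$ satisfies, for all real $t,$
\begin{equation}
\rho_z\bigl(\xi-tu(z)\bigr)=\rho_z(\xi)\,\frac{e^{-t\varphi(1)}}{\int e^{-t\varphi(z\cdot y)}\,d\nu_g(y)}.
\label{shift}
\end{equation}
For fixed $z,$ a change of variables in the Gaussian integral and Gaussian integration by parts give, respectively,
\begin{align*}
\e_g\,\rho_z(\xi)\,e^{-\xi\cdot u(z)}&=e^{\sigma^2/2}\,\e_g\,\rho_z\bigl(\xi-u(z)\bigr),\\
\e_g\,\rho_z(\xi)\,\bigl(-\xi\cdot u(z)\bigr)&=\e_g\,\frac{d}{dt}\rho_z\bigl(\xi-tu(z)\bigr)\Big|_{t=0}.
\end{align*}
(Both $\rho_z$ and its gradient grow at most exponentially in $|\xi|,$ uniformly in $z,$ so all integrals here and below converge absolutely.) Substitute (\ref{shift}) in the right hand sides and integrate with respect to $d\nu(z).$ Since $\rho_z(\xi)\,d\nu(z)=d\nu_g(z),$ we obtain
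\begin{align*}
\e_g\bigl\la e^{-\xi\cdot u(z)}\bigr\ra&=e^{\sigma^2/2-\varphi(1)}\,\e_g I_\varphi(\nu_g),\\
\e_g\bigl\la-\xi\cdot u(z)\bigr\ra&=\e_g\bigl\la\varphi(z^1\cdot z^2)\bigr\ra-\varphi(1).
\end{align*}
By Jensen's inequality, the second line is at most the logarithm of the first. This is (\ref{main}).
\qed

The second lemma is deterministic.

\begin{lemma}\label{L2}
If $\varphi(s)=(1-s)^d$ with $d\geq 1,$ then $I_\varphi(G)\leq 2e^e d$ for every probability measure $G$ on $S.$
\end{lemma}
{\it Proof.}
For $s\in[-1,1]$ we have
\begin{equation}
s+\frac1d\leq 2e^e\,e^{-\varphi(s)}.
\label{point}
\end{equation}
Indeed, the left hand side is at most $2,$ and it is positive only if $s>-1/d,$ in which case $\varphi(s)\leq(1+1/d)^d\leq e.$ Consider the bounded positive function
$$
f(z)=\Bigl(\int e^{-\varphi(z\cdot y)}\,dG(y)\Bigr)^{-1},
$$
so that $I:=I_\varphi(G)=\int f\,dG.$ Then
\begin{align*}
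\frac{I^2}{d}
&\leq\frac{I^2}{d}+\Bigl|\int f(z)\,z\,dG(z)\Bigr|^2
=\iint f(z)f(y)\Bigl(z\cdot y+\frac1d\Bigr)\,dG(y)\,dG(z)\\
&\leq 2e^e\iint f(z)^2\,e^{-\varphi(z\cdot y)}\,dG(y)\,dG(z)=2e^e I.
\end{align*}
The second inequality uses (\ref{point}), then $2f(z)f(y)\leq f(z)^2+f(y)^2$ and the symmetry between $z$ and $y.$ The last equality is the definition of $f.$ It remains to divide by $I/d.$
\qed

{\it Proof of Theorem \ref{Th2}.}
Take $\varphi(s)=(1-s)^d.$ Then $|c_p|=\binom{d}{p},$ and $a_p\geq 2^{-p}3^d$ for $p\leq d$ by assumption, so
$$
\sigma\leq\sum_{p=1}^d\frac{|c_p|}{a_p}\leq 3^{-d}\sum_{p=1}^d\binom{d}{p}2^p\leq 1.
$$
By Lemmas \ref{L1} and \ref{L2}, the left hand side of (\ref{moment}) is at most $\log(2e^ed)+1/2,$ which is less than $4+\log d.$
\qed

{\it Proof of Theorem \ref{Th1}.}
The probability that $vx_p<3^d$ for some $p\leq d$ is at most $d\,3^d/v.$ Outside this event we apply Theorem \ref{Th2} and Markov's inequality. Hence, for every integer $d\geq 1,$
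\begin{equation}
\e\,\nu_g^{\otimes 2}\bigl\{z^1\cdot z^2\leq-\eps\bigr\}
\leq\frac{4+\log d}{(1+\eps)^d}+\frac{d\,3^d}{v}.
\label{final}
\end{equation}
Choose $d$ so that the first term is at most $\eps/2,$ and then $v\geq 1$ so that the second term is at most $\eps/2.$ Both choices depend on $\eps$ only.
\qed

\end{document}
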